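# The Detection Boundary of Bayesian Effect Selection in Structured Additive Distributional Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak an effect may be if a posterior distribution is to select it in structured additive distributional regression. For effects of smoothness $\beta>d$ in $d$ variables, any regular response distribution and an unknown covariate density, the minimax boundary for selection is the testing rate $n^{-2\beta/(4\beta+d)}$, and effects of binary covariates can be found down to $n^{-1/2}$. We prove that the boundary for posterior distributions is instead the polynomially larger estimation rate $n^{-\beta/(2\beta+d)}$. The lower bound holds for every prior specified without reference to the dependence between the covariates, provided that it has non-negligible mass near the empty model and that its posterior is moderately accurate there. No form is imposed on the slab or on the prior dependence between effects. If such a posterior selects below the estimation rate for independent covariates, then a vanishing amount of dependence makes it include an irrelevant covariate with probability tending to one. We obtain corresponding results for continuous spikes and for inconsistency at a fixed predictor. The proofs rest on a comparison inequality for posterior odds that holds uniformly over priors.

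## 1 Introduction

Structured additive distributional regression (Rigby and Stasinopoulos, 2005; Klein et al., 2015) gives each parameter of a response distribution its own additive predictor. The price of this generality is a long list of candidate effects. In the analysis of childhood undernutrition by Klein et al. (2019), for instance, binary, non-linear and spatial effects compete for a place in each of five predictors. These authors decide on all effects at once with a normal beta prime spike and slab (NBPSS) prior, and they report that the outcome is sensitive to the hyperparameters. This raises the question of what the best possible prior could achieve. Can posterior inclusion probabilities find all the effects that some statistical procedure can find?

Many priors for function selection have been proposed, for example by Yau et al. (2003), Scheipl et al. (2012) and Bach and Klein (2024). Conditions for the consistency of Bayes factors or model probabilities are given by Ghosal et al. (2008), Shang and Li (2014) and Rossell and Rubio (2023), but these do not identify a boundary over all priors. On the frequentist side, a function can be detected when it is too small to be estimated (Ingster, 1993). Testing rates for additive mean regression were obtained by Fan and Jiang (2005), and sharp results for sparse additive white noise models by Butucea and Stepanova (2017) and Kotekal and Gao (2023). One might therefore expect that a well-designed slab attains the testing rate. We show that it does not.

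The closest earlier work concerns estimation. Smoothing one effect biases the estimate of another (Rice, 1986), and Castillo (2012), Hahn et al. (2018) and Linero (2024) study such biases for particular priors. Linero traces them to the near orthogonality of independent high-dimensional vectors, an idea that we also use. Robins and Ritov (1997) show that ignoring known sampling probabilities prevents uniformly consistent estimation in the absence of smoothness. Ritov et al. (2014) discuss a related failure in partially linear models with very rough nuisance functions, and they prove that posterior means in white noise miss the parametric rate for some linear functional. In our setting the effects are smooth and the competing procedure has no outside information on the covariates. A bias calculation is also not enough here, because a prior may treat the nuisance effects differently in different models and so try to offset the bias.

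Our contributions are the following:

- We identify the estimation rate as the exact selection boundary for a class of priors defined only by weak regularity conditions. The result holds for every regular response distribution and every distributional parameter.
- We show that one iteratively weighted least squares (IWLS) step attains the minimax boundary in the same model, so that the loss is polynomial in $n$.
- We extend the lower bound to continuous priors for the effects of binary covariates, including the NBPSS prior.
- We prove that a regular posterior with power below the estimation rate is inconsistent at a predictor and a covariate density that do not depend on $n$.

Section 2 specifies the model and the priors. Section 3 states the results, and Section 4 presents the inequality behind the lower bounds. Section 5 discusses their scope. Proofs are collected in Appendix A.

## 2 Effect Selection in Distributional Regression

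### 2.1 Observation Model

#### 2.1.1 Distributional Regression

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_J)$ and $J\ge2$ is fixed. The covariate $X_1$ takes values in $[0,1]^d$. Each of the others is either continuous with values in $[0,1]^d$ or binary with values $\pm1$. Let $\lambda$ be the product of the uniform distributions on these sets and $\|\cdot\|_2$ the norm of $L^2(\lambda)$. The $\lambda$-density $q$ of $X$ is an unknown member of
$$\mathcal Q=\{q:\ 1/2\le q\le 3/2,\ \text{each }X_j\text{ is uniformly distributed}\}.$$
Given $X=x$, the possibly multivariate response has density
$$p(y\mid\eta(x)),\qquad \eta(x)\in\mathbb R^K, \tag{M1}$$
where the response functions have been absorbed into $p$. We write $\dot\ell(y;\vartheta)$ for the score and $I(\vartheta)$ for the Fisher information, and assume the following.

**(a.1)** The densities $p(\cdot\mid\vartheta)$, $\vartheta\in\mathbb R^K$, are positive and define distinct distributions. Their logarithms are three times continuously differentiable in $\vartheta$, and $I(\vartheta)$ is positive definite.

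**(a.2)** On each compact set of values $\vartheta$, the derivatives of $\log p(y\mid\vartheta)$ of orders one to three are bounded by a function $M(y)\ge1$ with $\sup_\vartheta E_\vartheta e^{c_0M(Y)}<\infty$ for some $c_0>0$.

These conditions hold for the Gaussian location-scale, bivariate normal and zero-inflated Poisson models of Klein et al. (2019). They permit differentiation under the integral sign. On compact sets, they make the squared Hellinger distance comparable to $|\vartheta_1-\vartheta_2|^2$, and they bound the first two moments of the log-likelihood ratio by a multiple of this quantity.

#### 2.1.2 Structured Additive Predictors

The predictor is
$$\eta(x)=\mu+\sum_{j=1}^Jf_j(x_j),\qquad f_j=(f_{j1},\dots,f_{jK})',\qquad \int f_j\,d\lambda=0. \tag{M2}$$
For a binary covariate this means $f_{jk}(x_j)=\theta_{jk}x_j$. Fix $L>0$ and $\beta>d$, and put $s=\beta/d>1$. The set $\Theta$ consists of the predictors whose intercepts and coefficients $\theta_{jk}$ lie in $[-L,L]$ and whose remaining effects have Hölder norm $\|f_{jk}\|_{C^\beta}\le L$.

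The target of selection is the vector $\delta(\eta)$ of indicators $\mathbb 1[f_{jk}\ne0]$. The predictors with separation $\rho>0$ form the set
$$\Theta(\rho)=\{\eta\in\Theta:\ f_{jk}=0\text{ or }\|f_{jk}\|_2\ge\rho\text{ for all }j,k\}. \tag{M3}$$
The estimation rate (Stone, 1985) and the testing rate are
$$\varepsilon_n=n^{-s/(2s+1)},\qquad \rho_n^*=n^{-2s/(4s+1)}.$$
Since $s>1$, we have $\varepsilon_n=o(n^{-1/3})$. Throughout, $C$ denotes constants that do not depend on $n$. We use the standard bounds
$$\log N(r,\Theta,\|\cdot\|_\infty)\le Cr^{-1/s},\qquad \|f\|_\infty\le C\|f\|_2^{2s/(2s+1)}. \tag{1}$$
The first concerns covering numbers (van der Vaart and Wellner, 1996, Theorem 2.7.1). The second is the interpolation inequality for $f$ in a ball of $C^\beta$.

### 2.2 Regular Priors

A prior $\Pi_n$ is the distribution of a bounded random predictor of the form (M2). It need not be supported on $\Theta$, and its effects may be dependent. It may be tuned to $n$, $\beta$, $L$, the separation and the response distribution, but it does not depend on $q$ or on the sample. Giving $q$ an independent prior of its own leads to the same posterior for $\eta$.

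We write $\tilde\eta$ for a posterior draw, and probabilities refer to the data and this draw jointly. The priors *select at separation* $\rho_n$ if
$$\sup_{\eta\in\Theta(\rho_n),\,q\in\mathcal Q}P_{\eta,q}\{\delta(\tilde\eta)\ne\delta(\eta)\}\to0. \tag{2}$$
Equivalently, all posterior inclusion probabilities converge uniformly to their correct values.

Call a sequence $(\eta_n,q_n)\in\Theta\times\mathcal Q$ *local* to $\eta_*\in\Theta$ if $\|\eta_n-\eta_*\|_\infty\le\varepsilon_n$. The priors are *regular at* $\eta_*$ if they satisfy (b.1) and at least one of (b.2) and (b.3).

**(b.1)** Along every local sequence, $n^{1/3}\|\tilde\eta-\eta_*\|_2+\|\tilde\eta-\eta_*\|_\infty\to0$ in probability.

**(b.2)** $\Pi_n(\|\eta-\eta_*\|_\infty\le\zeta_n)\ge\exp(-n\zeta_n^2)$ for some $\zeta_n=o(\varepsilon_n)$.

**(b.3)** Along every local sequence, $\|\tilde\eta-\eta_*\|_2=O_P(\varepsilon_n)$.

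Our main result needs regularity only at $\eta_*=0$. There, Condition (b.1) asks that a nearly empty model be estimated at a rate that may be much worse than the optimal one. Condition (b.2) says that the prior does not practically rule out the empty model. A mass of $n^{-C}$ within distance $n^{-1/2}$ of zero is more than enough. Condition (b.3) is an alternative that makes no reference to prior mass.

Regularity can be checked with Theorem 2.1 of Ghosal et al. (2000), applied to the densities $q(x)p(y\mid\eta(x))$. Its proof uses non-asymptotic bounds, so the true distribution may vary with $n$. In our setting it reads as follows.

**Lemma 1.** *Let $\Pi_n$ be supported on a set $\mathcal F_n$ of predictors with values in a fixed compact set. Let $(\eta_n,q_n)\in\Theta\times\mathcal Q$, $r_n\to0$ and $nr_n^2\to\infty$. If*
$$\log N(r_n,\mathcal F_n,\|\cdot\|_\infty)\le Cnr_n^2\quad\text{and}\quad\Pi_n(\|\eta-\eta_n\|_\infty\le Cr_n)\ge e^{-Cnr_n^2},$$
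*then $\|\tilde\eta-\eta_n\|_2=O_P(r_n)$ under $(\eta_n,q_n)$.*

### 2.3 Special Cases

The following priors are regular at zero.

- *Priors on a smoothness class* that satisfy (b.2). The class may be $\Theta$ or its analogue with any radius and any order $\beta_1>d$, so deliberate undersmoothing is allowed. Apply Lemma 1 with $r_n=\max(\varepsilon_n,n^{-\beta_1/(2\beta_1+d)})$ and use (1).
- *Priors on uniformly bounded splines* that satisfy (b.2), with fixed degree, equidistant knots and dimension $D_n=o(n^{1/3}/\log n)$. Take $r_n^2=\max(\varepsilon_n^2,D_n\log n/n)$ and use $\|\eta\|_\infty\le CD_n^{1/2}\|\eta\|_2$.
- *Priors that are optimal for estimation*, meaning that uniformly on $\Theta\times\mathcal Q$ the posterior contracts at rate $\varepsilon_n$ and is consistent in the supremum norm. These are regular at every point.

The NBPSS prior takes independent effects $f_{jk}=\tau G$, where $G$ is a centred Gaussian basis expansion and
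$$\tau\mid\delta,\psi^2\sim N\big(0,r_0^{1-\delta}\psi^2\big),\qquad \psi^2\sim \mathrm{IG}(a_\psi,b_\psi),\qquad 0<r_0<1. \tag{3}$$
Here $\delta$ is a latent Bernoulli indicator. We keep $a_\psi$ fixed and let the other hyperparameters depend on $n$. Suppose that $b_\psi$ and $E\|G\|_\infty$ grow at most polynomially and that the intercept has a fixed positive continuous density. Then $\Pi_n(\|\eta\|_\infty\le n^{-1/2})\ge n^{-C}$, so (b.2) holds. With splines as above and after conditioning on $\|\eta\|_\infty\le C$, the prior belongs to the second special case.

## 3 Selection Boundaries

### 3.1 The Minimax Boundary

We first establish the benchmark.

**Theorem 1.**

1. *If $\rho_n/\rho_n^*\to\infty$, there are selectors $\hat\delta$ with $\sup_{\Theta(\rho_n)\times\mathcal Q}P\{\hat\delta\ne\delta(\eta)\}\to0$. Moreover, the coefficients of binary covariates can be estimated with error $O_P(n^{-1/2})$, uniformly on $\Theta\times\mathcal Q$.*
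2. *If $\rho_n/\rho_n^*\to0$, no such selectors exist.*

The proof is in Appendix A.1. The selector uses the covariates only through the conditional likelihood and its Fisher information.

### 3.2 The Boundary of the Posterior Distribution

The next theorem is our main result. The covariate $X_2$ may be continuous or binary.

**Theorem 2.**

1. *If $\rho_n/\varepsilon_n\to0$, no sequence of priors that is regular at zero selects at separation $\rho_n$. More precisely, suppose that such a sequence satisfies (2) with $\mathcal Q$ replaced by the single density $q=1$, and fix $k\le K$. Then there are $\eta_n\in\Theta(\rho_n)$ whose only non-zero effect is $f_{1k}$, and $q_n\in\mathcal Q$ with $\|q_n-1\|_\infty\to0$, such that*
$$\Pi_n(f_2\ne0\mid\text{data})\to1\quad\text{in }P_{\eta_n,q_n}\text{-probability}.$$
2. *If $\rho_n/\varepsilon_n\to\infty$, some sequence of priors that is regular at zero selects at separation $\rho_n$.*

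Theorems 2 to 4 are proved in Appendix A.5.

**Remark 1.** For $\beta=2$ and $d=1$, the posterior boundary is $n^{-2/5}$. The attainable rates are $n^{-4/9}$ for non-linear effects and $n^{-1/2}$ for binary covariates. In general, effects of size $\rho$ require a sample size of order $\rho^{-2-1/s}$ for the posterior, compared with $\rho^{-2-1/(2s)}$ and $\rho^{-2}$.

**Remark 2.** By the third special case, no posterior is optimal for both estimation and selection, however the prior model probabilities are chosen. By the first, a prior with non-negligible mass near the empty model cannot escape by undersmoothing to any order $\beta_1>d$.

### 3.3 Continuous Spikes

Let $X_2$ be binary, with coefficient vector $\theta_2=(\theta_{21},\dots,\theta_{2K})'$. In this case the obstruction does not depend on point masses.

**Theorem 3.** *Let the priors satisfy (b.1) and (b.2) at zero.*

1. *There is no $\bar\sigma_n=o(\varepsilon_n)$ for which $\tilde\theta_2-\theta_2=O_P(\bar\sigma_n)$ uniformly on $\Theta\times\mathcal Q$.*
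2. *Suppose that they are NBPSS priors, possibly conditioned on $\|\eta\|_\infty\le C$, with common hyperparameters for the $K$ coefficients of $X_2$. If $\rho_n=o(\varepsilon_n)$, the posterior of the latent indicators does not concentrate on $\delta(\eta)$ uniformly over $\Theta(\rho_n)\times\mathcal Q$.*

Part 1 rules out a uniform Bernstein–von Mises theorem for $\theta_2$ under all these priors, although $\theta_2$ is estimable at the parametric rate.

### 3.4 Inconsistency at a Fixed Predictor

The counterexample in Theorem 2 changes with $n$. If the posterior has power against weak effects of fixed smooth shape, a single counterexample exists. Let $e_k$ denote the $k$th unit vector.

**Theorem 4.** *Let $X_2$ be continuous, and let the priors be regular at every $C^\infty$ element of $\Theta$. Suppose that there are $k$ and $0<\rho_n=o(\varepsilon_n)$ with the following property. For every $C^\infty$ density $q\in\mathcal Q$ and every centred $C^\infty$ function $u$ with $\|u\|_2=1$, the posterior probability that $f_{2k}$ is the only non-zero effect of $X_2$ tends to one, uniformly over $\eta\in\Theta$ with $f_2=\rho_nue_k$.*

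*Then there are a fixed $\eta\in\Theta$ with $f_2=0$ and a fixed continuous $q\in\mathcal Q$ such that*
$$\limsup_{n\to\infty}E_{\eta,q}\,\Pi_n(f_2\ne0\mid\text{data})\ge1/3.$$

### 3.5 Priors Linked to the Covariate Distribution

A least favourable prior argument in the tradition of Wald (1950) locates the cause of the gap; see also Ritov et al. (2014, Section 7).

**Proposition 1.** *If $\rho_n/\rho_n^*\to\infty$, there are joint priors for $(\eta,q)$ on $\Theta(\rho_n)\times\mathcal Q$ that satisfy (2) and under which $\eta=0$ has probability at least $1/2$ given $q$.*

The proof is in Appendix A.6. If $\eta$ and $q$ were independent, a prior with this support and this mass at zero would be regular, and so it would fail for $\rho_n=o(\varepsilon_n)$. The gap is therefore due to prior independence between the effects and the covariate distribution.

## 4 Comparison of Posterior Distributions

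Fix $k$ and write $e=e_k$. We start from a pair $(\eta_*,q_*)$, a cube $U\subset[0,1]^d$ and a function $u$ of $x_2$ with the following properties.

**(c.1)** $\eta_*=f(x_1)e$, where $f$ is centred, $\|f\|_{C^\beta}\le L/2$ and $f=0$ on $U$.

**(c.2)** If $X_2$ is continuous, $u$ is centred and $C^\infty$ with $\|u\|_2=1$. If $X_2$ is binary, $u(x_2)=x_2$.

**(c.3)** $q_*\in\mathcal Q$, and $q_*(x)=1$ whenever $u(x_2)\ne0$.

Theorems 2 and 3 only require $\eta_*=0$, $q_*=1$ and $U=[0,1]^d$.

Divide $U$ into $m$ equal cubes. On cube $c$, let $\psi_c$ be a rescaled copy of a fixed centred $C^\infty$ bump function, normalised to $\|\psi_c\|_2=1$. For independent uniform signs $\xi_c$, put
$$v(x_1)=m^{-1/2}\sum_{c=1}^m\xi_c\psi_c(x_1). \tag{4}$$
Then $v$ is centred, $\|v\|_2=1$, $\|v\|_\infty\le C$ and $\|v\|_{C^\beta}\le Cm^s$. For positive $t,\rho,a$ we compare three distributions of an observation.

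| Distribution | Predictor | Covariate density |
|---|---|---|
| $P_0$ | $\eta_*+tve$ | $q_*$ |
| $P_{\rm sig}$ | $\eta_*+tve+\rho ue$ | $q_*$ |
| $P_{\rm con}$ | $\eta_*+tve$ | $q_*+avu$ |

Using the same signs in the regression function and the covariate density is familiar from minimax lower bounds (Robins et al., 2009). Here, however, $P_{\rm sig}$ and $P_{\rm con}$ can be told apart from the data, so we have to use the particular form of a posterior distribution.

The idea is that $tv$ is spread over too many directions to be estimated, so the posterior leaves it in the residuals. Under $P_{\rm con}$ it then acts like an effect of $X_2$ of size $at$, which we make larger than $\rho$.

Let $\mathbb P_0$, $\mathbb P_{\rm sig}$ and $\mathbb P_{\rm con}$ be the joint distributions of the signs, the sample and $\tilde\eta$. For a predictor $\eta$ put $\gamma=\int f_2u\,d\lambda\in\mathbb R^K$. Given $\sigma\ge0$ and $\Lambda\ge1$, we consider disjoint sets $S_0,S_+,S_-$ of predictors such that

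**(c.4)** on $S_0$, $|\gamma_l|\le\sigma$ for all $l$; on $S_\pm$, $\pm\gamma_k\ge\Lambda\sigma$ and $|\gamma_l|\le\sigma$ for all $l\ne k$.

**Proposition 2.** *Assume (c.1)–(c.3), let the priors be regular at $\eta_*$, and let $0<\rho=\rho_n=o(\varepsilon_n)$. There are sequences $m,t,a$ with $\rho=o(t)$, $tm^s\to0$ and $a\to0$ for which the following holds. Let $S_0,S_\pm$, which may depend on $n$, satisfy (c.4) with $\sigma=\sigma_n\ge0$ and $\Lambda=\Lambda_n\to\infty$. If (b.2) holds or $S_0=\{f_2=0\}$, then*
$$\mathbb P_{\rm sig}(\tilde\eta\in S_+\cup S_-)\le\mathbb P_{\rm con}(\tilde\eta\notin S_0)+2\,\mathbb P_0(\tilde\eta\notin S_0)+o(1). \tag{5}$$

Thus the power against a weak effect is bounded by probabilities of false selection. The proof occupies Appendices A.2 to A.4.

**Remark 3.** The proof allows any $a\to0$ with $\rho=o(at)$, and it allows $t$ and $m$ to differ from $\varepsilon_n$ and $n\varepsilon_n^2$ by factors that diverge arbitrarily slowly. Since $\|v\|_{C^\nu}\le Cm^{\nu/d}$, Theorem 2 holds with $\|q_n-1\|_{C^\nu}\to0$ whenever $\rho_n=o(n^{-(\beta+\nu)/(2\beta+d)})$. Selection of a binary covariate within logarithmic factors of $n^{-1/2}$ therefore fails for every smoothness $\nu<d/2$ of the covariate density.

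## 5 Summary and Discussion

We have shown that regular priors which ignore the dependence between covariates select effects only down to the estimation rate, while the data permit selection down to the testing rate. Within this class, no choice of slab, hyperparameters or prior dependence between effects closes the gap.

The results have limits. They require $\beta>d$ and Condition (b.1), both of which control a third-order remainder, and we do not know whether they extend to priors that violate (b.1). The counterexamples use dependence between covariates on a fine scale, so they do not show a gap when $q$ is known to be sufficiently smooth. Continuous spikes are treated through a binary covariate only.

Priors constructed from the observed design matrices also lie outside our class. Proposition 1 suggests that improvements should be sought there, in line with the proposals of Hahn et al. (2018) and Linero (2024) for treatment effects. A computationally convenient prior of this kind that attains the minimax boundary remains to be found.

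## Appendix A: Proofs

We drop the index $n$ where no confusion can arise.

### A.1 Proof of Theorem 1

*Part 1.* All stochastic bounds in this part are uniform on $\Theta\times\mathcal Q$. Split the sample into three parts of nearly equal size. From the first, let $\hat\eta$ be a posterior draw under the uniform prior on a minimal $\varepsilon_n$-net of $\Theta$ in the supremum norm. Lemma 1 and (1) give $\|\hat\eta-\eta\|_2=O_P(\varepsilon_n)$ and $\|\hat\eta-\eta\|_\infty=O_P(\varepsilon_n^{2/3})$. Hence
$$\big\|\,|\hat\eta-\eta|^2\big\|_2=O_P(\varepsilon_n^{5/3})=o_P(n^{-1/2}). \tag{6}$$

Represent each effect of a continuous covariate by centred piecewise polynomials of degree $\lfloor\beta\rfloor$ on $m=o(n^{1/2})$ equal cubes. Collect orthonormal bases for the intercepts and all effects in a matrix $Z(x)$ with $K$ rows and $O(m)$ columns. Its squared Frobenius norm is at most $Cm$. The coefficient vector $z$ of the projection of $\eta$ satisfies $\|\eta-Zz\|_2\le Cm^{-s}$.

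On each of the two remaining parts of the sample, perform one IWLS step:
$$\hat z=\Big(\sum_iZ_i'W_iZ_i\Big)^{-1}\sum_iZ_i'W_i\tilde y_i,\qquad W_i=I(\hat\eta_i),\qquad \tilde y_i=\hat\eta_i+W_i^{-1}\dot\ell(Y_i;\hat\eta_i).$$
The index $i$ denotes evaluation at the $i$th observation.

The average of $Z_i'Z_i$ has an expectation with eigenvalues in $[1/2,3/2]$, and its mean squared Frobenius deviation from this expectation is $O(m^2/n)=o(1)$. The eigenvalues of $W_i$ are bounded away from zero and infinity. With probability tending to one, the same therefore holds for the average of $Z_i'W_iZ_i$.

Given $\hat\eta$ and the covariates, the $\tilde y_i$ are independent with bounded covariances and means $\eta_i+O(|\hat\eta_i-\eta_i|^2)$. By (6) and Markov's inequality, the two estimates $\hat z^{(1)},\hat z^{(2)}$ have conditional bias of norm $O_P(m^{-s}+n^{-1/2})$. They are conditionally independent, and their conditional covariance matrices have operator norm at most $C/n$.

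Choosing $m\asymp n^{1/(2s)}$ proves the claim for binary covariates. Now choose $m\asymp n^{2/(4s+1)}$, so that $m^{-2s}\asymp m^{1/2}/n\asymp\rho_n^{*2}$. The inner product $T_{jk}$ of the blocks of $\hat z^{(1)}$ and $\hat z^{(2)}$ that belong to $f_{jk}$ then satisfies
$$T_{jk}=\|f_{jk}\|_2^2+O_P\big(\rho_n^*\|f_{jk}\|_2+\rho_n^{*2}\big).$$
Thus $\hat\delta_{jk}=\mathbb 1[T_{jk}>\rho_n^2/2]$ has the required property.

*Part 2.* We follow Ingster's argument. Take $q=1$ and $v$ as in (4), with $U=[0,1]^d$ and $m\asymp n^{2/(4s+1)}$. For large $n$, the predictor $\rho ve_1$ belongs to $\Theta(\rho)$. By (a.2), for $\vartheta_1,\vartheta_2$ near zero,
$$\int \frac{p(y\mid\vartheta_1)p(y\mid\vartheta_2)}{p(y\mid0)}\,dy=1+\vartheta_1'I(0)\vartheta_2+O(|\vartheta_1|^3+|\vartheta_2|^3).$$
The likelihood ratio of the mixture over the signs against $\eta=0$ therefore has second moment at most
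$$\cosh\{nI_{11}(0)\rho^2/m\}^m\,e^{Cn\rho^3}.$$
This tends to one, because $n^2\rho^4/m\to0$ and $n\rho^3\to0$. Hence the total variation distance between the mixture and the empty model tends to zero. ∎

### A.2 An Inequality for Posterior Odds

Write a predictor as $\eta=\eta_*+b+g$, where $g=f_2$ and $b$ depends only on the other covariates $x_{-2}$. Put $\phi=\int bv\,d\lambda\in\mathbb R^K$ and
$$\mathcal G=\{\eta:\ \|b\|_2+\|g\|_2\le r,\ \ \|b\|_\infty+\|g\|_\infty\le\kappa,\ \ |\phi|\le\kappa t\}.$$
Define
$$R_\pm=\frac{\Pi(S_\pm\cap\mathcal G\mid\text{data})}{\Pi((S_0\cup S_\pm)\cap\mathcal G\mid\text{data})},$$
with $R_\pm=0$ if the set in the denominator has no prior mass.

**Lemma 2.** *Assume (c.1)–(c.4) and fix the signs. There are positive constants $\kappa$, $\Lambda_0$ and $C$, not depending on the prior, the signs, $m$ or $n$, with the following property. If $\Lambda\ge\Lambda_0$, $\max(t,\rho)\le r\le\kappa$, $a\le\kappa$ and $\rho\le\kappa at$, then*
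$$E_{\rm sig}R_+\le E_{\rm con}R_++Cnr^3,\qquad E_{\rm sig}R_-\le E_0R_-+Cnr^3.$$

*Proof.* We replace the observations one at a time, as in Lindeberg's method (see Chatterjee, 2006). It is enough to fix $n-1$ observations arbitrarily and to prove both inequalities, with error $Cr^3$, for the expectation over the remaining one.

Fix one of the two signs $\pm$ and write $R=R_\pm$. Let $\pi$ be the posterior given the $n-1$ observations, conditioned on $(S_0\cup S_\pm)\cap\mathcal G$. We write $\pi[\cdot]$ and $\operatorname{Cov}$ for means and covariances under $\pi$. Let $\chi$ be the indicator of $S_\pm$ and $w=\pi[\chi]$. We may assume $0<w<1$, since otherwise $R$ is constant.

For $\alpha\in[0,1]^3$, with all functions evaluated at $x$, put
$$\mathcal L=\frac{p(y\mid\eta_*+\alpha_1b+\alpha_2g)}{p(y\mid\eta_*)},\qquad H=\frac{\pi[\chi\mathcal L]}{\pi[\mathcal L]},$$
$$F_x(\alpha)=\int H\;p\big(y\mid\eta_*+(\alpha_1tv+\alpha_3\rho u)e\big)\,dy.$$
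By Bayes' formula, $R=H$ at $\alpha_1=\alpha_2=1$. Consequently,
$$E_{\rm con}R-E_0R=a\int vu\,F_x(1,1,0)\,d\lambda, \tag{7}$$
$$E_{\rm sig}R-E_0R=\int\{F_x(1,1,1)-F_x(1,1,0)\}\,d\lambda. \tag{8}$$
The factor $q_*$ has been omitted in (8) by (c.3), since the integrand vanishes where $u=0$.

*Third derivatives.* On $\mathcal G$ we have $e^{-C\kappa M(y)}\le\mathcal L\le e^{C\kappa M(y)}$. The density in the definition of $F_x$ is at most $e^{C\kappa M(y)}p(y\mid\eta_*)$. Apply the product and quotient rules and integrate over $y$, which (a.2) permits for small $\kappa$. This shows that each third partial derivative of $F_x$ is bounded on $[0,1]^3$ by a finite sum of terms
$$C\,\pi^{\otimes3}[V_1V_2V_3].$$
There is one factor $V$ for each differentiation. It is $|b|$ or $t|v|$ for $\alpha_1$, it is $|g|$ for $\alpha_2$, and it is $\rho|u|$ for $\alpha_3$. Each factor is evaluated at one of three independent draws from $\pi$, and different factors may use the same draw.

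All factors have $L^2(\lambda)$-norm at most $r$. If the derivative involves $\alpha_3$, one factor is bounded by $Cr$. If it involves both $\alpha_1$ and $\alpha_2$ but not $\alpha_3$, the $\lambda$-integral splits into an integral over $x_2$ and an integral over $x_{-2}$, each with at most two factors. In both cases the Cauchy–Schwarz inequality gives
$$\int\sup_\alpha|\partial^3F_x(\alpha)|\,d\lambda\le Cr^3. \tag{9}$$

*Second derivatives.* At $\alpha=0$, with $\dot\ell=\dot\ell(y;\eta_*)$,
$$\partial_1H=\dot\ell'\operatorname{Cov}(\chi,b),\qquad\partial_2H=\dot\ell'\operatorname{Cov}(\chi,g),$$
$$\partial_1\partial_2H=\pi[(\chi-w)\partial_1\partial_2\mathcal L]-\partial_1H\,\dot\ell'\pi[g]-\partial_2H\,\dot\ell'\pi[b].$$
Derivatives of a density integrate to zero. With $I=I(\eta_*(x))$, it follows that
$$\partial_1\partial_2F_x(0)=tv\,e'I\operatorname{Cov}(\chi,g)-\operatorname{Cov}(\chi,b)'I\,\pi[g]-\pi[b]'I\operatorname{Cov}(\chi,g),$$
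$$(\partial_1+\partial_2)\partial_3F_x(0)=\rho u\,e'I\operatorname{Cov}(\chi,b+g).$$

*Expansion.* The function $F_x(1,0,0)$ does not depend on $x_2$. Since $\eta_*=0$ on $U$, the function $F_x(0,1,0)$ does not depend on $x_1\in U$. Also $F_x(0,0,\alpha_3)=w$. As $u$ and $v$ are centred, we may replace $F_x(1,1,0)$ in (7) by the mixed difference
$$F_x(1,1,0)-F_x(1,0,0)-F_x(0,1,0)+F_x(0,0,0)=\int_0^1\!\!\int_0^1\partial_1\partial_2F_x(\alpha_1,\alpha_2,0)\,d\alpha_1d\alpha_2.$$
The integrand in (8) equals $\int_0^1\int_0^1(\partial_1+\partial_2)\partial_3F_x(\alpha_1,\alpha_1,\alpha_3)\,d\alpha_1d\alpha_3$. By (9), evaluating these derivatives at zero changes (7) and (8) by $O(r^3)$. With $I_0=I(0)$ and $\bar I=\int I(\eta_*)\,d\lambda$, we obtain
$$E_{\rm con}R-E_0R=a\big\{(te-\pi[\phi])'I_0\operatorname{Cov}(\chi,\gamma)-\operatorname{Cov}(\chi,\phi)'I_0\,\pi[\gamma]\big\}+O(r^3), \tag{10}$$
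$$E_{\rm sig}R-E_0R=\rho\,e'\bar I\operatorname{Cov}(\chi,\gamma)+O(r^3). \tag{11}$$

*Signs.* Put $\bar\gamma=|\pi[\gamma_k\mid\chi=1]|$ and $\Gamma=w(1-w)\bar\gamma$. Condition (c.4) gives $\sigma\le\bar\gamma/\Lambda$, and hence
$$\operatorname{Cov}(\chi,\gamma)=\Gamma\{\pm e+O(1/\Lambda)\},\qquad|\pi[\gamma]|\le K^{1/2}\bar\gamma.$$
The definition of $\mathcal G$ gives $|\pi[\phi]|\le\kappa t$ and $|\operatorname{Cov}(\chi,\phi)|\le2\kappa t\,w(1-w)$. The leading terms in (10) and (11) are therefore
$$at\,\Gamma\{\pm e'I_0e+O(\kappa+1/\Lambda)\}\qquad\text{and}\qquad\rho\,\Gamma\{\pm e'\bar Ie+O(1/\Lambda)\}.$$
Take $\kappa$ small and $\Lambda_0$ large. For $S_+$, the first term is at least as large as the second, because $\rho\le\kappa at$. For $S_-$, the second term is non-positive. These are the two required inequalities. ∎

### A.3 Localisation of the Posterior

Fix $\kappa$ as in Lemma 2.

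**Lemma 3.** *Under the assumptions of Proposition 2, there are $m,t,r$ with $\rho=o(t)$, $t=o(\varepsilon_n)$, $tm^s\to0$ and $\varepsilon_n\le r=o(n^{-1/3})$ such that $\tilde\eta\in\mathcal G$ with probability tending to one under $\mathbb P_0$ and $\mathbb P_{\rm sig}$. If (b.2) holds, the same is true under $\mathbb P_{\rm con}$ for any $a\to0$.*

*Proof.* For $m$ and $t$ with the stated properties, the three distributions are local to $\eta_*$ for large $n$. Condition (b.1) holds along every local sequence, and hence uniformly in the signs. The norms of $b$ and $g$ are bounded by multiples of the corresponding norms of $\eta-\eta_*$. The first two constraints in $\mathcal G$ therefore hold with probability tending to one for a suitable $r$.

It remains to control $\phi$. Put
$$B_c=\int(\eta-\eta_*)\psi_c\,d\lambda,\qquad B=(B_c)_{c\le m}\in\mathbb R^{mK}.$$
Then $\phi=m^{-1/2}\sum_c\xi_cB_c$ and $|B|\le\|\eta-\eta_*\|_2$.

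*Case 1: (b.2) holds.* Take $m\asymp n\varepsilon_n^2$ and $t=o(\varepsilon_n)$ with $t/(\rho+\zeta_n+n^{-1/2})\to\infty$. Then $tm^s\asymp t/\varepsilon_n\to0$. Consider any of the three distributions, and let $q$ be its covariate density.

We use Lemma 8.1 of Ghosal et al. (2000). It states that if a probability measure is carried by densities for which the first two moments of the log-likelihood ratio are at most $\epsilon^2$, then the integrated likelihood ratio is at least $e^{-2n\epsilon^2}$ with probability at least $1-(n\epsilon^2)^{-1}$. Apply it with $\epsilon=Ct$ to the prior conditioned on the ball in (b.2). By Fubini's theorem, every set $\mathcal F$ of predictors and every test $T$ satisfy
$$E\,\Pi(\mathcal F\mid\text{data})\le ET+e^{C_1nt^2}\int_{\mathcal F}E_{\eta,q}(1-T)\,d\Pi(\eta)+o(1), \tag{12}$$
uniformly in the signs.

We first show that $|B(\tilde\eta)|=o_P(\varepsilon_n)$. Split the sample into halves, and let $N_1,N_2\in\mathbb R^{mK}$ be the averages over the two halves of
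$$\big(I_0^{-1}\dot\ell(Y;0)\,\psi_c(X_1)/q(X)\big)_{c\le m}.$$
Suppose that the data come from $(\eta,q)$, where
$$\|\eta-\eta_*\|_2\le n^{-1/3},\qquad\|\eta-\eta_*\|_\infty\le1. \tag{13}$$
We have $E_\vartheta\dot\ell(Y;0)=I_0\vartheta+O(|\vartheta|^2)$, and the $\psi_c$ have disjoint supports with $\|\psi_c\|_\infty\le Cm^{1/2}$. The common mean $\bar N$ of $N_1$ and $N_2$ therefore satisfies
$$|\bar N-B|\le Cm^{1/2}n^{-2/3}=o(\varepsilon_n).$$
For a unit vector $z$, the summands of $z'N_i$ have $j$th absolute moments at most $j!\,C^jm^{(j-2)/2}$ for $j\ge2$. Since $m^{1/2}\varepsilon_n\to0$, Bernstein's inequality gives, for every fixed $h>0$ and large $n$,
$$P\{|z'(N_i-\bar N)|>h\varepsilon_n\}\le2e^{-h^2m/C}. \tag{14}$$

Fix $h,A>0$, and let $T$ reject if $|N_1|>A\varepsilon_n$ or $N_1'N_2>h^2\varepsilon_n^2/4$. Let $\mathcal F$ consist of the predictors with (13) and $|B|\ge h\varepsilon_n$.

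For $\eta\in\mathcal F$ and large $n$, we have $|\bar N|\ge0.9h\varepsilon_n$. By (14), $N_1'\bar N\ge0.7h^2\varepsilon_n^2$ except with probability exponentially small in $m$. Conditionally on $N_1$ with $|N_1|\le A\varepsilon_n$, a second use of (14) gives $N_1'(N_2-\bar N)\ge-h^2\varepsilon_n^2/4$, again except with exponentially small probability. Thus $E_{\eta,q}(1-T)\le e^{-c_1m}$ on $\mathcal F$, with $c_1=c_1(h,A)>0$.

Under the true distribution, $|\bar N|=o(\varepsilon_n)$ and the covariance matrices of the $N_i$ have operator norm at most $C/n$. Hence $E|N_1|^2\le C\varepsilon_n^2$, and $N_1'N_2$ has mean $o(\varepsilon_n^2)$ and variance $O(\varepsilon_n^4/m)$. It follows that $ET\le C/A^2+o(1)$. Since $nt^2=o(m)$ and $A$ is arbitrary, (12) and (b.1) yield $|B(\tilde\eta)|=o_P(\varepsilon_n)$.

Now apply (12) with $T=0$ and $\mathcal F=\{|B|\le h\varepsilon_n,\ |\phi|>\kappa t\}$. The prior does not depend on the signs. Averaging over them and applying Hoeffding's inequality to each coordinate of $\phi$ gives
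$$E_\xi\,\Pi(\mathcal F)\le2K\exp\Big(-\frac{\kappa^2t^2m}{2Kh^2\varepsilon_n^2}\Big).$$
Since $m/\varepsilon_n^2\asymp n$ and $nt^2\to\infty$, this is $o(e^{-C_1nt^2})$ when $h$ is small enough. Hence $|\phi(\tilde\eta)|\le\kappa t$ with probability tending to one.

*Case 2: (b.3) holds.* Take $m\asymp\omega n\varepsilon_n^2$ and $t=\varepsilon_n/\omega^{s+1}$, where $\omega\to\infty$ so slowly that $t/(\rho+n^{-1/2})\to\infty$. Then $tm^s\asymp1/\omega\to0$.

Under $\mathbb P_0$ and $\mathbb P_{\rm sig}$, the density of each observation involves at most one sign. Given the data, the signs are therefore independent of each other, and they are independent of $\tilde\eta$. Let $\hat\xi_c=E(\xi_c\mid\text{data})$. Let $p_\pm$ be the densities of the sample for $\xi_c=\pm1$, with the other signs fixed. Then $\hat\xi_c=(p_+-p_-)/(p_++p_-)$, and conditionally on the other signs,
$$E\hat\xi_c^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{Cnt^2}{m}.$$
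Write $\xi_c=\hat\xi_c+(\xi_c-\hat\xi_c)$ in the formula for $\phi$. Bound the first sum by the Cauchy–Schwarz inequality and the second through its conditional variance. As $|B(\tilde\eta)|=O_P(\varepsilon_n)$, we obtain
$$|\phi(\tilde\eta)|=O_P\big(\varepsilon_n(nt^2/m)^{1/2}+\varepsilon_nm^{-1/2}\big)=O_P\big(t\omega^{-1/2}+n^{-1/2}\big)=o_P(t).\qquad∎$$

### A.4 Proof of Proposition 2

Take $m,t,r$ from Lemma 3, using Case 1 whenever (b.2) holds. Take any $a\to0$ with $\rho=o(at)$, for example $a=(\rho/t)^{1/2}$. Lemma 2 applies for large $n$, and $nr^3\to0$. Since $R_\pm\ge\Pi(S_\pm\cap\mathcal G\mid\text{data})$, averaging over the signs gives
$$\mathbb P_{\rm sig}(\tilde\eta\in S_+\cup S_-)\le\mathbb E_{\rm sig}(R_++R_-)+o(1)\le\mathbb E_{\rm con}R_++\mathbb E_0R_-+o(1).$$
Moreover, $R_\pm\le1-\Pi(S_0\cap\mathcal G\mid\text{data})$. By Lemma 3, the right-hand side is thus at most
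$$\mathbb P_{\rm con}(\tilde\eta\notin S_0)+\mathbb P_0(\tilde\eta\notin S_0)+\mathbb P_{\rm con}(\tilde\eta\in S_0\setminus\mathcal G)+o(1).$$
Under (b.2), the third term tends to zero by Lemma 3.

Now let $S_0=\{f_2=0\}$. We may assume that it has positive prior mass, since otherwise the third term is zero. The conditional posterior probability $\Pi(\mathcal G^c\mid S_0,\text{data})$ depends only on the signs and the observations of $(X_{-2},Y)$. These have the same distribution under $\mathbb P_{\rm con}$ and $\mathbb P_0$, because $u$ is centred. Therefore
$$\mathbb P_{\rm con}(\tilde\eta\in S_0\setminus\mathcal G)\le\mathbb E_0\,\Pi(\mathcal G^c\mid S_0,\text{data})\le\mathbb P_0(\tilde\eta\notin\mathcal G)+\mathbb P_0(\tilde\eta\notin S_0).$$
Together with Lemma 3, this proves (5). ∎

### A.5 Proofs of Theorems 2 to 4

*Theorem 2, part 1.* Apply Proposition 2 with $\eta_*=0$, $q_*=1$, $\sigma=0$ and $S_0=\{f_2=0\}$. Divide the predictors for which $f_{2k}$ is the only non-zero effect of $X_2$ into $S_+$, where $\gamma_k\ge0$, and $S_-$, where $\gamma_k<0$.

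For large $n$, all three true predictors belong to $\Theta(\rho_n)$. Consistent selection for $q=1$ makes the left-hand side of (5) tend to one and $\mathbb P_0(\tilde\eta\notin S_0)$ tend to zero. Hence $\mathbb P_{\rm con}(\tilde f_2\ne0)\to1$. For each $n$, choose signs for which this probability is at least its average. The resulting $\eta_n=tve$ and $q_n=1+avu$ have the stated properties.

*Theorem 2, part 2.* Mix a point mass at zero, with weight $1/2$, and the uniform distribution on a minimal $\varepsilon_n$-net of $\Theta(\rho_n)$ in the supremum norm with centres in $\Theta(\rho_n)$. This prior is regular at zero by Section 2.3. Lemma 1 gives $\|\tilde\eta-\eta\|_2=O_P(\varepsilon_n)$ uniformly on $\Theta(\rho_n)\times\mathcal Q$. The effects are orthogonal in $L^2(\lambda)$, so two elements of $\Theta(\rho_n)$ with different indicators are at least $\rho_n$ apart. This proves (2). ∎

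*Theorem 3.* Let $\rho_n=o(\varepsilon_n)$, $\sigma_n>0$ and $\Lambda_n\to\infty$. We claim that the event
$$|\tilde\theta_{2l}|\le\sigma_n\ \text{ whenever }\theta_{2l}=0,\qquad|\tilde\theta_{2l}|\ge\Lambda_n\sigma_n\ \text{ whenever }\theta_{2l}\ne0 \tag{15}$$
cannot have probability tending to one uniformly on $\Theta(\rho_n)\times\mathcal Q$. Indeed, $\gamma=\theta_2$. Take $\eta_*=0$, $q_*=1$ and the largest sets allowed by (c.4). Then (5) would give $1\le o(1)$.

For part 1, contraction at a rate $0<\bar\sigma_n=o(\varepsilon_n)$ would imply (15) with $\sigma_n=\bar\sigma_n^{2/3}\varepsilon_n^{1/3}$, $\rho_n=\bar\sigma_n^{1/3}\varepsilon_n^{2/3}$ and $\Lambda_n=\rho_n/(2\sigma_n)$.

For part 2, consider one coefficient $\theta$ of $X_2$. Under the slab in (3), the density of $\log|\tau|$ is proportional to
$$e^x\{1+e^{2x}/(2b_\psi)\}^{-a_\psi-1/2}.$$
It is log-concave, with logarithmic derivative in $(-2a_\psi,1)$. The density $\varphi$ of $\log|\theta|$ is its convolution with the log-concave density of the logarithm of an absolute Gaussian variable, so $\varphi$ has the same two properties. Under the spike, the density of $\log|\theta|$ is $\varphi(x-\tfrac12\log r_0)$.

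The log-odds of inclusion given $\eta$ are therefore a non-decreasing function $O_n$ of $\log|\theta|$, with Lipschitz constant $2a_\psi+1$. This function is unchanged by conditioning on the data or on $\|\eta\|_\infty\le C$.

Uniformly consistent selection would give $A_n\to\infty$ such that, with probability tending to one, $O_n\le-A_n$ for the zero coefficients of $X_2$ and $O_n\ge A_n$ for the others. Then (15) would hold with
$$\log\sigma_n=\sup\{x:O_n(x)\le-A_n\},\qquad\Lambda_n=\exp\{2A_n/(2a_\psi+1)\},$$
which is a contradiction. ∎

*Theorem 4.* Choose disjoint cubes $U_1,U_2,\dots$ and functions $u_1,u_2,\dots$ as in (c.2) with disjoint supports. Starting from $(\eta^{(0)},q^{(0)})=(0,1)$ and $n_0=1$, we construct $C^\infty$ pairs $(\eta^{(i)},q^{(i)})$ with $f_2=0$ and sample sizes $n_i>n_{i-1}$.

At stage $i$, apply Proposition 2 to $(\eta^{(i-1)},q^{(i-1)})$, $U_i$ and $u_i$, with the sets used for Theorem 2. The left-hand side of (5) tends to one by assumption. For every large $n$, there are therefore signs for which
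$$E\,\Pi_n(f_2\ne0\mid\text{data})\ge\tfrac13-\tfrac1i \tag{16}$$
under $P_0$ or under $P_{\rm con}$. Let $(\eta^{(i)},q^{(i)})$ be such a pair for a sample size $n_i$ so large that
$$\|\eta^{(i)}-\eta^{(i-1)}\|_{C^\beta}\le2^{-i-1}L,\qquad\|\eta^{(i)}-\eta^{(i-1)}\|_\infty+\|q^{(i)}-q^{(i-1)}\|_\infty\le2^{-i}/n_{i-1}.$$
The first bound and the disjointness of the supports ensure (c.1) and (c.3) at the next stage.

The pairs converge uniformly to some $(\eta,q)\in\Theta\times\mathcal Q$ with $f_2=0$ and $q$ continuous. For samples of size $n_i$, the total variation distance between the limit and stage $i$ is at most
$$Cn_i\sum_{j>i}2^{-j}/n_{j-1}\le C2^{-i}.$$
Hence (16) holds for $(\eta,q)$ at $n=n_i$, up to an error that tends to zero. ∎

### A.6 Proof of Proposition 1

Fix $n$ and use squared error loss for $\delta(\eta)$. By Theorem 1, some rule has maximal risk $\alpha_n\to0$ on $\Omega=\Theta(\rho_n)\times\mathcal Q$. For $\omega=(\eta,q)$, let $\bar{\mathcal R}(\omega,D)$ be the average of the risks of a rule $D$ at $(\eta,q)$ and $(0,q)$.

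For a finitely supported $\pi$ on $\Omega$, let $\bar\pi$ be the average of $\pi$ and its image under $(\eta,q)\mapsto(0,q)$. Under $\bar\pi$, write $p_\pi$ for the marginal density of the sample, $D_\pi$ for the vector of posterior inclusion probabilities, and $\mathcal B(\pi)\le\alpha_n$ for the Bayes risk.

Given $h\in(0,1)$, choose $\pi$ with $\mathcal B(\pi)\ge\sup\mathcal B-h^2$. For $\omega\in\Omega$, let $\pi_1$ mix $\pi$ with the point mass at $\omega$, giving weight $h$ to the latter. The orthogonality property of posterior means yields
$$(1-h)\mathcal B(\pi)+h\,\bar{\mathcal R}(\omega,D_\pi)=\mathcal B(\pi_1)+\int|D_\pi-D_{\pi_1}|^2p_{\pi_1}.$$
Consequently,
$$\bar{\mathcal R}(\omega,D_\pi)\le\alpha_n+h+h^{-1}\int|D_\pi-D_{\pi_1}|^2p_{\pi_1}.$$

By (a.2) and compactness of the range of the predictors, the sample densities have a common integrable upper bound $\bar p$. Bayes' formula gives $|D_\pi-D_{\pi_1}|\,p_{\pi_1}\le Ch\bar p$. Also $p_{\pi_1}\ge2^{-n-1}p_0>0$, where $p_0$ is the sample density for $(\eta,q)=(0,1)$. The last term above is thus at most
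$$C\int\bar p\,\min(1,\,2^nh\bar p/p_0).$$
This bound does not depend on $\pi$ or $\omega$, and it tends to zero as $h\to0$ by dominated convergence. For small enough $h$, the maximal risk of $D_\pi$ is therefore at most $2\alpha_n+1/n$, so the priors $\bar\pi$ satisfy (2). ∎
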